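# Tree Constraints and an Exact Two-Index Formulation for the Split Delivery Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-cut algorithms for the Split Delivery Vehicle Routing Problem with Time Windows (SDVRPTW) work with two-index models that admit infeasible integer solutions. The path-matching constraints of Bianchessi and Irnich remove some of these solutions, and an auxiliary mixed-integer program detects the others. We introduce tree constraints, which imply the path-matching constraints and have right-hand sides computable in polynomial time. Our main result is that they are complete for integer flows whose customer arcs form a forest: such a flow is feasible if and only if it satisfies all tree constraints. Under the triangle inequality, some optimal solution has this form. We therefore obtain an exact formulation in arc-flow and visit variables alone. For each integer flow of this form, a polynomial algorithm returns either routes with delivery quantities or a violated tree constraint. No bound on the number of branching vertices of the trees preserves completeness. We also give a second class of valid inequalities that implies all path-matching constraints and can be separated exactly in polynomial time at fractional points.

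*Key words:* Vehicle routing problem, split delivery, time windows, valid inequalities, separation

## 1. Introduction

When every customer is visited once, the arcs used by a fleet determine its routes. With split deliveries this is no longer true. Several vehicles may meet at a customer, and the arc flows do not tell which incoming arc is continued by which outgoing arc. A flow can satisfy all capacity cuts although no pairing of its arcs gives feasible routes.

The *Split Delivery Vehicle Routing Problem* (SDVRP) goes back to Dror and Trudeau (1989, 1990). Valid inequalities were derived by Dror *et al.* (1994) and Belenguer *et al.* (2000). Archetti *et al.* (2014) solved a two-index relaxation and tested its integer solutions separately, while Ozbaygin *et al.* (2018) repaired a relaxation by adding vehicle-indexed variables or splitting vertices. For the variant with time windows (SDVRPTW), Bianchessi and Irnich (2019, Theorem 3.8) introduced *path-matching constraints*. These exclude configurations in which the paths entering one customer cannot be matched with the paths leaving it. The remaining infeasible flows are found by enumerating routes and solving a mixed-integer program.

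Later exact methods also rely on further variables or on a separate feasibility model. Munari and Savelsbergh (2022) gave compact extended formulations without vehicle or visit indices. Gouveia *et al.* (2023) strengthened an arc-based model for the multi-depot SDVRP, showed that their inequalities do not guarantee feasibility, and added a feasibility check with corresponding cuts. Gamst *et al.* (2024) combined a two-index relaxation with no-good cuts, and Balster *et al.* (2023) developed route-based formulations. We are not aware of an earlier structural class of valid inequalities that makes the two-index model exact, with or without time windows.

In this paper, we provide such a class. We assume the triangle inequality, so that it suffices to consider *forest flows*, i.e., integer flows whose customer arcs form a forest. The results are the following.

1. Every tree of customers yields a valid *tree constraint*. These constraints imply the path-matching and infeasible-path constraints (Theorem 3.5), and their right-hand sides can be computed in polynomial time (Proposition 3.8).
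2. A forest flow is feasible if and only if it satisfies all tree constraints. Routes or a violated constraint can be found in polynomial time. For an unlimited fleet, the constraint found defines a facet of the projection of the solution polyhedron onto the variables of the constraint. This is our main result (Theorem 3.7).
3. All path-matching constraints are also implied by a class of *antichain constraints*, which has an exact polynomial separation algorithm at fractional points (Theorem 3.9). Bianchessi and Irnich separate path-matching constraints heuristically.
4. Trees with arbitrarily many branching vertices are needed. In particular, adding all path-matching constraints can leave the integer optimum of the two-index model strictly below the true optimum (Theorem 4.1).

The validity of tree constraints rests on the counting principle behind the $k$-path cuts of Kohl *et al.* (1999), recently used for unsplit routing by Yarkony *et al.* (2026). Completeness requires a different argument. The numbers of visits are general integers, so an infeasible flow cannot simply be removed by a binary no-good cut. A priori, it might even be a convex combination of feasible flows. An exchange lemma shows that this never happens for forest flows.

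Section 2 fixes the assumptions. Section 3 develops the formulation, the feasibility test, and the inequalities. Section 4 compares them with known inequalities, and Section 5 concludes.

## 2. Problem Definition

We use the setting of Bianchessi and Irnich (2019). The directed graph $G=(V,A)$ has customers $N=\{1,\dots,n\}$ and depot vertices $0$ and $n+1$. Each vertex $i$ has a nonempty time window $[e_i,l_i]$, and each customer has a demand $d_i>0$. There are $K$ vehicles of capacity $Q$. The task is to meet all demands by routes of minimum total cost, where a customer may be visited by several routes.

All data are rational. Costs $c_{ij}$ and travel times $t_{ij}$, which include service times, are non-negative and satisfy the triangle inequality. An arc $(i,j)$ between two customers exists if $e_i+t_{ij}\le l_j$. All arcs $(0,i)$ and $(i,n+1)$ exist, and $(0,n+1)$ carries the idle vehicles. Time windows are reduced, i.e., $e_i\ge e_0+t_{0i}$ and $l_i\le l_{n+1}-t_{i,n+1}$ for $i\in N$.

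For $S\subseteq N$, the sets $A(S)$, $\Gamma^+(S)$, and $\Gamma^-(S)$ contain the arcs inside, leaving, and entering $S$. The arcs in $A(N)$ are *customer arcs*. We abbreviate sums as $x(F)=\sum_{a\in F}x_a$.

Put $\alpha=1$ if $Q$ and all demands are integers, and $\alpha=0$ otherwise. We leave aside the trivial case $\alpha=Q=1$, in which direct trips are optimal. Thus $\alpha\le d_i$ and $2\alpha\le Q$.

A sequence $(v_1,\dots,v_k)$ of customers is *admissible* if its members are distinct and there are times $\tau_j\in[e_{v_j},l_{v_j}]$ with $\tau_j+t_{v_jv_{j+1}}\le\tau_{j+1}$ for $j<k$. Single customers, customer arcs, and contiguous parts of admissible sequences are admissible. Because the windows are reduced, the admissible sequences are exactly the customer sequences of elementary time-feasible routes.

A *solution* is a finite multiset of such routes with delivery quantities such that

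- each visit delivers at least $\alpha$, and each route delivers at most $Q$;
- each customer $i$ receives at least $d_i$;
- no customer arc is traversed twice.

A solution is *feasible* if it has at most $K$ routes. Surplus deliveries are harmless, since they can be discarded. The *vector* $(x,z)$ of a solution records the number $x_a$ of traversals of each arc and the number $z_i$ of visits to each customer. Let $\mathcal P$ be the convex hull of the vectors of feasible solutions. It contains the polyhedron for which Bianchessi and Irnich prove validity.

The following known property justifies these conventions (Dror and Trudeau, 1990; see also Dror *et al.*, 1994).

**Lemma 2.1.** *Every feasible SDVRPTW instance has an optimal solution of the above form with $x(A(S))\le|S|-1$ for all nonempty $S\subseteq N$.*

*Proof.* Take an optimal set of routes with the fewest visits. By the triangle inequality, skipping a visit neither raises the cost nor violates a time window. Hence the routes are elementary, and every feasible assignment of quantities to them is positive at every visit.

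These assignments form a transportation polytope. Choose one of its vertices. It is integral if $\alpha=1$. Its support is acyclic and equals the whole route–customer incidence graph. So if $k$ routes meet $S$, they make at most $|S|+k-1$ visits to $S$ and traverse at most $|S|-1$ arcs inside $S$. The case $|S|=2$ shows that no customer arc is traversed twice. □

## 3. Exact Two-Index Formulation

Section 3.1 states a relaxed model, and Section 3.2 shows how to test its solutions in polynomial time. Section 3.3 presents the inequalities that make the model exact.

### 3.1. Relaxed Formulation

Consider the model

$$\min\ \sum_{a\in A}c_ax_a\tag{1a}$$

subject to

$$x(\Gamma^-(i))=x(\Gamma^+(i))=z_i\qquad i\in N,\tag{1b}$$

$$x(\Gamma^+(0))=K,\tag{1c}$$

$$x(A(S))\le|S|-1\qquad S\subseteq N,\ |S|\ge2,\tag{1d}$$

$$z_i\ge\lceil d_i/Q\rceil\qquad i\in N,\tag{1e}$$

$$x\in\mathbb Z_+^A,\quad z\in\mathbb Z^N.\tag{1f}$$

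We call its solutions *forest flows*. By (1d), a forest flow is binary on $A(N)$, and its customer arcs form a forest on $N$ when directions are ignored. This forest is its *support*. A forest flow is *feasible* if it is the vector of a feasible solution. By Lemma 2.1, the SDVRPTW amounts to finding a cheapest feasible forest flow.

### 3.2. Feasibility Checking

We need to describe what the routes do on a small part of the graph.

**Definition 3.1.** *A customer tree $T=(S,F)$ consists of a nonempty set $S\subseteq N$ and a set $F\subseteq A(N)$, each arc of which is declared inner or pendant.*

*(i) The inner arcs form a spanning tree of $S$ when directions are ignored.*

*(ii) A pendant arc has one designated end in $S$. Its other end is replaced by a private copy of that customer, called an open end.*

Thus $T$ is an oriented tree whose vertices are the members of $S$ and the open ends. A customer may be copied several times, even if it belongs to $S$. Visits and deliveries at an open end are never credited to a vertex of $S$.

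**Definition 3.2.** *A fragment of $T$ is a directed path in $T$, possibly a single vertex, that meets $S$ and has an admissible customer sequence. It carries a quantity of at least $\alpha$ for each of its vertices, with total at most $Q$. A plan is a finite multiset of arc-disjoint fragments that delivers at least $d_v$ to every $v\in S$.*

*For $\zeta\in\mathbb Z_+^S$, a $\zeta$-realization is a plan that uses every arc of $F$ and visits each $v\in S$ at most $\zeta_v$ times. If one exists, $T$ is $\zeta$-realizable.*

By adding single-vertex fragments, we may assume that a realization visits $v$ exactly $\zeta_v$ times.

Call a nonempty set $U\subseteq S$ *connected* if it is connected in $T$. For such a set, let $F(U)$ be the arcs of $T$ incident with $U$, and put $T[U]=(U,F(U))$. Here the arcs between $U$ and $S\setminus U$ become pendant. A *subtree* of $T$ is obtained from some $T[U]$ by deleting any set of pendant arcs. We use two operations on plans.

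*Restriction.* Intersect each fragment of a plan with a subtree, and keep the resulting paths that meet $U$. This gives a plan of the subtree with the same visits and deliveries on $U$. In particular, subtrees of a realizable tree are realizable.

*Attachment.* Let $a$ be an inner arc at $v$, and let $W\subseteq S$ be the side of $a$ that does not contain $v$. In a realization of $T[W]$, exactly one fragment contains the open end of $a$. Identifying this end with $v$ gives fragments of $T$ that serve $W$, use all arcs of $F(W)$, and visit $v$ once. Similarly, a pendant arc at $v$ can be covered with one visit to $v$: the arc itself, with quantity $\alpha$ at both ends, is a fragment.

**Lemma 3.3.** *A forest flow $(\bar x,\bar z)$ is feasible if and only if every component of its support, viewed as a customer tree without pendant arcs, is $\bar z$-realizable.*

*Proof.* The routes of a solution with vector $(\bar x,\bar z)$ give realizations. Conversely, take realizations with exactly $\bar z_v$ visits to each $v$, and connect every fragment to the depot. The resulting solution agrees with $(\bar x,\bar z)$ on visits and customer arcs. By (1b), it also agrees on the arcs between depot and customers. By (1c), it has at most $K$ routes. □

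The next algorithm solves assignment problems from the leaves to the root, a pattern familiar from subtree isomorphism (Matula, 1978).

**Proposition 3.4.** *Given $T$ and $\zeta$, one can find a $\zeta$-realization, or decide that none exists, in polynomial time.*

*Proof.* If some $\zeta_v=0$, there is no realization. Otherwise, root $T$ at some $r\in S$. For a vertex $v$, let $T_v$ be the part of $T$ formed by $v$ and its descendants, and let $C_v$ be the set of children of $v$.

Let $v\in S\setminus\{r\}$, and let $u$ be a vertex of $T_v$ such that the tree path between $u$ and the parent of $v$ is directed. Consider the realizations of $T_v$ with a marked fragment equal to the path between $u$ and $v$. Let $q(v,u)$ be the least possible total quantity of the marked fragment. For an open end $v$, put $q(v,v)=\alpha$. In all other cases, or if there is no such realization, put $q(v,u)=\infty$.

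Fix $v\in S$, and suppose that $q$ is known for its children. Call a child an *in-child* if its arc enters $v$, and an *out-child* otherwise. A fragment through $v$ uses at most one child of each kind. We represent a missing child by a dummy $\circ$, with $q(\circ,v)=0$ and $q(\circ,u)=\infty$ for $u\ne v$.

For an in-child or dummy $b$ and an out-child or dummy $b'$, let $\omega(b,b')$ be the minimum of $q(b,u)+q(b',u')$ over all $u,u'$ such that

- the path from $u$ through $v$ to $u'$ is admissible, and
- $q(b,u)+q(b',u')+\alpha\le Q$.

An empty minimum is $\infty$. For $C\subseteq C_v$ and $k\ge0$, fill up both the in-children and the out-children in $C$ with dummies to $k$ elements. Let $\mu(C,k)$ be the minimum $\omega$-cost of a perfect matching between the two sides. It is $\infty$ if one side already has more than $k$ elements.

A realization of $T_v$ consists of a realization with a marked fragment for each child, a pairing of the marked fragments through $v$, and the quantities delivered at $v$. For a child that is an open end, the marked part is just that vertex. The choices below different children are independent, and they affect the pairing only through the far end and the total quantity of the marked part. Moreover, a fragment that delivers $s$ outside $v$ can deliver any amount in $[\alpha,Q-s]$ at $v$. Hence $k$ fragments that use exactly the children in $C$ can deliver a maximum of $kQ-\mu(C,k)$ to $v$.

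It follows that $T$ is realizable if and only if $\zeta_rQ-\mu(C_r,\zeta_r)\ge d_r$. For $v\ne r$ and $u$ as above, let $b$ be the child of $v$ toward $u$, with $b=\circ$ if $u=v$. The marked fragment must supply what the other $\zeta_v-1$ fragments cannot. Therefore

$$q(v,u)=q(b,u)+\max\bigl\{\alpha,\ d_v-(\zeta_v-1)Q+\mu(C_v\setminus\{b\},\zeta_v-1)\bigr\},$$

provided that the path between $u$ and $v$ is admissible and this value is at most $Q$. Otherwise $q(v,u)=\infty$.

For $k>|C|$ we have $\mu(C,k)=\mu(C,|C|)$, since the additional pairs consist of two dummies and cost nothing. So vertex $v$ requires at most $|C_v|+1$ assignment problems of size at most $|C_v|$, however large $\zeta_v$ is. All finite values of $q$ lie in $[0,Q]$ and are integer combinations of $Q$, $\alpha$, and the demands, so their encoding length is polynomial. Backtracking yields a realization. □

### 3.3. Valid Inequalities

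#### 3.3.1. Preliminaries

We first recall the inequalities of Bianchessi and Irnich (2019, Sections 3.3.6 and 3.3.7). For a path $P$, let $A_N(P)$ be its customer arcs, $V^{int}(P)$ its internal vertices, and $\delta(P)$ the number of its ends at the depot. Put

$$y(P)=x(A_N(P))-z(V^{int}(P))+\delta(P).$$

A path is *almost elementary* if no vertex repeats, except that its two ends may coincide. Let $P$ be such a path with at least one customer arc. Then $|A_N(P)|+\delta(P)=|V^{int}(P)|+1$, and hence

$$y(P)=1-\sum_{a\in A_N(P)}(1-x_a)-\sum_{v\in V^{int}(P)}(z_v-1).\tag{2}$$

We call $P$ *full* in a solution or plan if all its customer arcs are used and each of its internal vertices is visited exactly once. By (2), $y(P)=1$ if $P$ is full, and $y(P)\le0$ otherwise. The customers of a full path lie consecutively on one route or fragment, which delivers the entire demand of the internal vertices.

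The *infeasible-path constraint* $y(P)\le0$ is imposed for an almost elementary path with at least three arcs if its customer sequence is not admissible or $d(V^{int}(P))+\alpha(2-\delta(P))>Q$.

An *in-arm* at a customer $i$ is an elementary path with at least one arc that ends at $i$. An *out-arm* is such a path that starts at $i$. The arms $(0,i)$ and $(i,n+1)$ are *short*, and all others are *proper*. An in-arm $P$ and an out-arm $R$ are *compatible* if the customer sequence of their concatenation is admissible and

$$d(V^{int}(P))+d(V^{int}(R))+\alpha\bigl(3-\delta(P)-\delta(R)\bigr)\le Q.$$

A full in-arm and a full out-arm on the same route or fragment are compatible.

A *stretched star* consists of $p$ in-arms and $p$ out-arms at $i$ with the following properties:

- different arms have no internal vertex and no customer arc in common;
- each concatenation of an in-arm and an out-arm is almost elementary;
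- short arms occur on at most one side and are compatible with every arm on the other side.

The condition on common arcs is implicit in the original definition. It holds for the stars built by the original separation procedure, and validity fails without it.

Let $n_M$ be the size of a maximum matching of compatible arms, and let $n_D$ be the number of arms with a depot end. For $n_M<p$, the *path-matching constraint* is

$$\sum_{P\text{ arm}}\bigl(x(A_N(P))-z(V^{int}(P))\bigr)-z_i\le n_M-n_D.\tag{3}$$

Let $s$ be the number of short arms, and let $\nu$ be the size of a maximum matching among the proper arms. Then (3) reads $\sum_{P\text{ proper}}y(P)-z_i\le n_M-s$. Since $\nu\le p-s$, a maximum matching of proper arms leaves at least $s$ arms free on the side opposite the short arms. These can be matched with the short arms, so $n_M\ge\nu+s$. Hence (3) follows from

$$\sum_{P\text{ proper}}y(P)\le z_i+\nu.\tag{4}$$

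#### 3.3.2. Tree Constraints

The *value* of a plan of $T=(S,F)$ is its number of visits to $S$ minus the number of arcs it uses. Let $\kappa(T)$ be the minimum value of a plan. The minimum exists because single-vertex fragments give a plan and all values are integers not below $-|F|$.

**Theorem 3.5.** *For every customer tree $T=(S,F)$, the tree constraint*

$$z(S)-x(F)\ge\kappa(T)\tag{5}$$

*holds for all solutions and is thus valid for $\mathcal P$. Each path-matching constraint and each infeasible-path constraint is implied by a single tree constraint whose tree has at most one vertex of degree greater than two.*

*Proof.* Given a solution, create one node for each visit to a customer in $S$. A traversed inner arc links two of these nodes. A traversed pendant arc links the visit at its designated end to its open end. The resulting chains are directed paths in $T$ and correspond to contiguous parts of routes. With the quantities of the solution, they are fragments. They are arc-disjoint and serve $S$, so they form a plan of value $z(S)-x(F)$. This proves (5).

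Given a stretched star, let $S$ consist of $i$ and all internal vertices of the arms, and let $F$ consist of the customer arcs of the arms. For each arm without a depot end, declare its outermost arc pendant. This defines a customer tree $T$ in which only $i$ can have degree greater than two. The left-hand side of (3) is $x(F)-z(S)$.

Consider any plan of $T$, and let $(x,z)$ count its arcs and visits. Each of the $z_i$ fragments through $i$ contains at most one full in-arm and one full out-arm. The fragments containing both define a matching of compatible proper arms. Thus at most $z_i+\nu$ proper arms are full, and the plan satisfies (4) and (3). Therefore $\kappa(T)\ge n_D-n_M$, and (5) implies (3).

For an infeasible path $P$, take $S=V^{int}(P)$ and $F=A_N(P)$, with an open end for each non-depot end of $P$. No plan makes $P$ full, because the resulting fragment would be inadmissible or overloaded. So every plan satisfies $y(P)\le0$. This gives $\kappa(T)\ge\delta(P)$, as required. □

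#### 3.3.3. Completeness

A customer tree is *$\zeta$-critical* if it is not $\zeta$-realizable but all its proper subtrees are. The following exchange lemma says that a critical tree cannot be repaired by moving visits between customers or by trading arcs for visits.

**Lemma 3.6.** *If $T=(S,F)$ is $\zeta$-critical, then $\kappa(T)\ge\zeta(S)-|F|+1$.*

*Proof.* Suppose that a plan $\Pi$ has value at most $\zeta(S)-|F|$. Let $z_v$ be its number of visits to $v$, and let $M\subseteq F$ be the arcs it does not use. For connected $U\subseteq S$, define

$$B(U)=\{a\in F(U):a\in M\text{ or }a\text{ joins }U\text{ and }S\setminus U\},$$

$$h(U)=z(U)-\zeta(U)+|B(U)|.$$

The value of $\Pi$ is $z(S)-|F|+|M|$, so $h(S)\le0$. Choose an inclusion-minimal connected set $U$ with $h(U)\le0$.

Let $a$ be an inner arc of $T[U]$, and let $U'$ and $U''$ be the two parts into which it divides $U$. The arc $a$ lies in both $B(U')$ and $B(U'')$, and it lies in $B(U)$ exactly if $a\in M$. Hence

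$$h(U')+h(U'')=\begin{cases}h(U)+1&\text{if }a\in M,\\ h(U)+2&\text{if }a\notin M.\end{cases}$$

By minimality, $h(U')\ge1$ and $h(U'')\ge1$. Since $h(U)\le0$, we obtain

$$a\notin M\qquad\text{and}\qquad h(U')=h(U'')=1.\tag{6}$$

In particular, all arcs of $B(U)$ are pendant in $T[U]$.

For $v\in U$, let $b_v$ be the number of arcs of $B(U)$ at $v$, and let $U_1,\dots,U_k$ be the components of $U\setminus\{v\}$, where $k=0$ is allowed. Each $B(U_j)$ consists of the arc joining $U_j$ to $v$ and the arcs of $B(U)$ at $U_j$. Using (6), we get

$$0\ge h(U)=z_v-\zeta_v+b_v+\sum_{j=1}^k\bigl(h(U_j)-1\bigr)=z_v-\zeta_v+b_v.\tag{7}$$

Now restrict $\Pi$ to the subtree $(U,F(U)\setminus B(U))$. The restriction uses every arc of this subtree, serves $U$, and visits each $v\in U$ exactly $z_v$ times. We add fragments for each $a\in B(U)$ as follows.

- If $a$ is pendant in $T$, add the fragment consisting of $a$.
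- Otherwise, $a$ is the unique arc joining $U$ to some component $W$ of $S\setminus U$. The proper subtree $T[W]$ has a $\zeta$-realization, which we attach.

The result is a plan of $T$ that uses every arc exactly once. It visits $w\in S\setminus U$ at most $\zeta_w$ times. By (7), it visits $v\in U$ exactly $z_v+b_v\le\zeta_v$ times. Thus $T$ is $\zeta$-realizable, a contradiction. □

For $T=(S,F)$, let $\mathcal P_T\subseteq\mathbb R^F\times\mathbb R^S$ be the convex hull of the restrictions $(x_F,z_S)$ of the vectors of all solutions, with no limit on the number of routes.

**Theorem 3.7.** *Under the assumptions of Section 2, the following statements hold.*

*(a) A forest flow is feasible if and only if it satisfies all tree constraints. Hence (1) together with (5) is an exact formulation of the SDVRPTW.*

*(b) Given a forest flow $(\bar x,\bar z)$, a polynomial algorithm returns either a feasible solution with this vector or a customer tree $T$ whose constraint is violated by exactly one.*

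*(c) The constraint returned in (b) defines a facet of $\mathcal P_T$.*

*Proof.* Feasible forest flows satisfy (5) by Theorem 3.5. Given any forest flow $(\bar x,\bar z)$, apply Proposition 3.4 to each component of its support. If all are $\bar z$-realizable, Lemma 3.3 gives a feasible solution.

Otherwise, start with a component that is not realizable. Every proper subtree of the current tree is contained in one of the following proper subtrees:

- the tree obtained by deleting one pendant arc;
- the tree $T[W]$, where $W$ is one side of an inner arc.

Test these $O(n)$ subtrees, and move to one that is not realizable as long as there is one. Each move decreases $|S|+|F|$. After $O(n^2)$ tests, we reach a $\bar z$-critical tree $T=(S,F)$. Since $\bar x(F)=|F|$, Lemma 3.6 gives

$$\kappa(T)\ge\bar z(S)-\bar x(F)+1.\tag{8}$$

Thus (5) is violated. Together with Lemma 2.1, this proves (a).

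It remains to prove equality in (8) and the facet property. By (1e), a single vertex without arcs is realizable. So $F\ne\varnothing$, and every $v\in S$ is incident with an arc of $F$. We construct two families of plans.

*For each $a\in F$, there is a plan with visit vector $\bar z_S$ that uses exactly $F\setminus\{a\}$.* If $a$ is pendant, realize $(S,F\setminus\{a\})$. If $a$ is inner with sides $S_1$ and $S_2$, combine realizations of $(S_j,F(S_j)\setminus\{a\})$ for $j=1,2$. All these realizations exist by criticality.

*For each $v\in S$, there is a plan that uses all of $F$ and has visit vector $\bar z_S$ except for one extra visit to $v$.* Choose an arc $a$ at $v$. If it is pendant, add the fragment $a$ to a realization of $(S,F\setminus\{a\})$. If it is inner with sides $S_1\ni v$ and $S_2$, realize $(S_1,F(S_1)\setminus\{a\})$ and attach a realization of $T[S_2]$.

All these plans have value $\bar z(S)-|F|+1$. Hence (8) is an equality, which completes (b).

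Because $T$ is a subtree of the support forest, its open ends are copies of distinct customers outside $S$. Each plan of $T$ therefore becomes a solution with the same $(x_F,z_S)$ if we connect its fragments to the depot and add direct trips to the customers outside $S$. In the coordinates $(\mathbf 1-x_F,\,z_S-\bar z_S)$, the constructed plans are the $|F|+|S|$ unit vectors. They are affinely independent and satisfy (5) with equality. Adding a direct trip to a customer of $S$ gives a point of $\mathcal P_T$ off this hyperplane. So $\mathcal P_T$ is full-dimensional, and (5) defines a facet. □

#### 3.3.4. Right-Hand Sides

For the trees found in Theorem 3.7, the right-hand side is simply $\bar z(S)-|F|+1$. For an arbitrary tree it can be computed greedily, in the spirit of the tree partitioning algorithm of Kundu and Misra (1977).

**Proposition 3.8.** *For every customer tree $T$, the number $\kappa(T)$ can be computed in polynomial time.*

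*Proof.* Root $T$ at $r\in S$, and let $a_v$ be the arc between $v\ne r$ and its parent. We process $S$ from the leaves to the root. At $v$, we fix a number $\zeta_v$ and, if $v\ne r$, either *keep* or *drop* $a_v$.

Let $H_v$ be the subtree formed by $v$, its descendants in $S$ reachable through kept arcs, the kept arcs between them, and all pendant arcs of $T$ at these vertices. Choose $\zeta_v$ minimum such that $H_v$ is $\zeta$-realizable. For $v\ne r$, let $H_v^+$ be $H_v$ with $a_v$ added as a pendant arc, and keep $a_v$ exactly if $H_v^+$ is $\zeta$-realizable.

We have $\lceil d_v/Q\rceil\le\zeta_v\le\lceil d_v/Q\rceil+\deg_T(v)$. For the upper bound, serve $v$ by single-vertex fragments and use attachment for every arc of $H_v$ at $v$. So the procedure is polynomial by Proposition 3.4.

Put $\xi_a=0$ for dropped arcs and $\xi_a=1$ for all other arcs of $F$. The realizations of $H_r$ and of all $H_v$ with dropped $a_v$ form a plan of value $\zeta(S)-\xi(F)$. We show that this value is minimum.

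For $v\in S$, choose a subtree $D_v=(S_v,F_v)$ as follows.

- If $a_v$ is dropped, take a $\zeta$-critical subtree of $H_v^+$. It contains $a_v$, and hence $v$, because $H_v$ is realizable.
- Otherwise, including $v=r$, lower $\zeta_v$ by one and take a subtree of $H_v$ that is critical for the lowered vector. Again $v\in S_v$, because $H_v$ is $\zeta$-realizable.

In both cases, Lemma 3.6 gives $\kappa(D_v)\ge\zeta(S_v)-\xi(F_v)$.

Select $D_r$. While the selected sets $S_v$ do not cover $S$, select $D_v$ for an uncovered vertex $v\in S$ with a covered parent. The selected sets partition $S$. An arc $a_v$ joining two of these sets can belong to the lower tree only if it is dropped, and to the upper tree only if it is kept. Hence the selected sets $F_v$ are disjoint. If $a_v$ is dropped, then $v$ lies in no $S_u$ with $u\ne v$, so $D_v$ is selected and contains $a_v$. Thus $\xi_a=1$ on the set $F'$ of arcs outside the selected trees.

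Restricting an arbitrary plan to the selected trees shows that its value is at least

$$\sum_{D_v\text{ selected}}\kappa(D_v)-|F'|\ \ge\ \zeta(S)-\xi(F).\qquad\square$$

#### 3.3.5. Antichain Constraints

We now turn to fractional points. The next class is related to the fork constraints of Ropke *et al.* (2007). Its separation adapts the path enumeration used by Ascheuer *et al.* (2001).

Fix $i\in N$, and arrange all proper in-arms at $i$ in a rooted forest:

- the arcs $(v,i)$ with $v\in N$ are the roots;
- the parent of $(0,v,\dots,i)$ is $(v,\dots,i)$;
- for $u\in N$ and $v\ne i$, the parent of $(u,v,\dots,i)$ is $(0,v,\dots,i)$.

Proper out-arms are arranged symmetrically. Two proper arms are *related* if one is an ancestor of the other, or if they form a compatible pair. For a set $\mathcal A$ of pairwise unrelated proper arms, the *antichain constraint* is

$$\sum_{P\in\mathcal A}y(P)\le z_i.\tag{9}$$

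The arms in $\mathcal A$ may share vertices and arcs.

**Theorem 3.9.** *Antichain constraints are valid for $\mathcal P$. On the linear relaxation of (1), they imply all path-matching constraints, and a most violated antichain constraint can be found in polynomial time.*

*Proof. Validity.* Consider a solution. Two full in-arms on the same route are related, since the customer sequence of one is a terminal part of that of the other. The same holds for two full out-arms. A full in-arm and a full out-arm on the same route are compatible. Thus each of the $z_i$ routes through $i$ contains at most one full arm of $\mathcal A$, which proves (9).

*Implication.* Consider a stretched star. By König's theorem, we can remove $\nu$ of its proper arms so that no compatible pair remains. Different proper arms of the star have different roots, so the remaining proper arms are pairwise unrelated. By (2), each removed arm satisfies $y(P)\le1$ on the linear relaxation. Adding these $\nu$ bounds to (9) yields (4), and hence (3).

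*Separation.* Only arms with $y(P)>0$ matter. Passing from an arm to a child changes $y$ by a term $1-z_v$ or $x_a-1$, so $y$ does not increase. The positive arms can therefore be listed by a search from the roots. We show that there are polynomially many.

Consider in-arms without a depot end. Call $uP=(u,v,\dots,i)$ an *extension* of $P=(v,\dots,i)$. For two different extensions, (1b) and $z_v\ge1$ give

$$y(uP)+y(u'P)=2y(P)+x_{uv}+x_{u'v}-2z_v\le2y(P)-1.$$

Since $y(P)\le1$, at most one extension has a value above $1/2$. If $y(P)\le1/2$, at most one extension is positive.

For a fixed root, the arms with a value above $1/2$ thus form a chain of length at most $n$. Every other positive arm lies on an unbranched chain of length at most $n$, which starts at the root or at one of the at most $n^2$ extensions of arms in the first chain. This gives $O(n^3)$ positive arms per root. Arms with a depot end at most double the count, and out-arms are symmetric.

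Finally, order the arms as follows. An in-arm precedes its descendants, an out-arm precedes its ancestors, and an in-arm precedes every compatible out-arm. Replacing an arm by its parent preserves compatibility, because $\alpha\le d_v$ and admissibility passes to contiguous parts. So this relation is transitive, and the related pairs form a comparability graph. A maximum-weight stable set in such a graph can be found in polynomial time (Grötschel *et al.*, 1988). Doing so for every $i$, with weights $y(P)$ on the positive arms, solves the separation problem. □

## 4. Comparison with Known Inequalities

Besides infeasible-path and path-matching constraints, Bianchessi and Irnich (2019) use time-flow constraints, the inequalities $x_{ij}+x_{ji}\le1$, 2-path cuts, capacity cuts $x(\Gamma^+(S))\ge\lceil d(S)/Q\rceil$, and connectivity cuts $x(\Gamma^+(S))\ge z_u$ for $u\in S$. We refer to all of these as the *known inequalities*. A *branching vertex* of a tree is a vertex of degree at least three.

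**Theorem 4.1.** *For every $m\ge1$, there is a feasible instance with non-binding time windows and a forest flow $(\bar x,\bar z)$ such that*

*(a) $(\bar x,\bar z)$ satisfies the known inequalities and all tree constraints with at most $m$ branching vertices;*

*(b) the cost of $\bar x$ is strictly below the optimal value of the SDVRPTW.*

*Proof.* Put $n=2m+4$, $K=m+2$, and $Q=Kn$. The customers and their demands are as follows, where $1\le j\le m$.

| Customer | $v_0,\ w_1,\ w_2$ | $u_j$ | $v_j$ | $i$ |
|---|---|---|---|---|
| Demand | $n+1$ | $Q-n+1$ | $2n+1$ | $Q-2n+1$ |

The total demand is $KQ$. All travel times are zero and all windows are $[0,1]$, so the instance is feasible.

The flow $\bar x$ equals one on the customer arcs

$$(v_{j-1},v_j),\ (u_j,v_j)\quad(1\le j\le m),\qquad(v_m,i),\quad(i,w_1),\quad(i,w_2).$$

It also equals one on the arcs from the depot to $v_0,u_1,\dots,u_m,i$ and on the arcs from $v_1,\dots,v_m,w_1,w_2$ to the depot. It is zero elsewhere. Arcs with flow one cost $1$, and all other arcs cost $2$, so the triangle inequality holds. The flow costs $n-1+2K$. Its support is a tree $\bar T$ with the $m+1$ branching vertices $v_1,\dots,v_m,i$.

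*The flow is infeasible.* The set $W=\{v_0,\dots,v_m,u_1,\dots,u_m\}$ has demand $(m+1)Q-3$ and is entered by $m+1$ vehicles. The vehicle on $(v_m,i)$ thus has at most three units left. It must continue to $w_1$ or $w_2$. Each of these is visited once and needs $n+1>3$ units.

*The tree $\bar T$ is $\bar z$-critical.* Consider the following paths and quantities:

- $(u_j,v_j)$ with quantities $(Q-n+1,\,n-1)$, for $1\le j\le m$;
- $(i,w_2)$ with quantities $(Q-2n,\,n+1)$;
- $(v_0,v_1,\dots,v_m,i,w_1)$ with quantities $(n+1,\,n+2,\dots,n+2,\,1,\,n+1)$.

They would form a realization, except that the last path exceeds the capacity by $n-1$. Every proper subtree of $\bar T$ is a subtree of $\bar T[N\setminus\{\ell\}]$ for some leaf $\ell$, which then becomes an open end.

If $\ell$ is $v_0$ or $w_1$, lowering its quantity to $1$ saves $n$ units. The case $\ell=w_2$ is symmetric. If $\ell=u_j$, use the quantities $(1,2n)$ on $(u_j,v_j)$ and lower the quantity of the long path at $v_j$ to $1$. This saves $n+1$ units. Hence all proper subtrees are realizable.

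*Proof of (a).* Let $T=(S,F)$ be any customer tree, and delete its arcs with $\bar x_a=0$ together with their open ends. The remaining components are subtrees of $\bar T$. If all are proper, their realizations form a plan of $T$ of value $\bar z(S)-\bar x(F)$, so (5) holds. A violated tree constraint must therefore contain all of $\bar T$ and have at least $m+1$ branching vertices. By Theorem 3.5, all path-matching and infeasible-path constraints hold.

For the capacity cuts, send goods along the arcs as follows:

- $Q$ units on each used arc leaving the depot;
- $n-1$ units on $(u_j,v_j)$;
- $Q-(n+1)-j(n+2)$ units on the customer arc leaving $v_j$, for $0\le j\le m$;
- $n+1$ units on $(i,w_1)$ and on $(i,w_2)$.

These amounts lie in $[0,Q]$ and leave exactly the demand at every customer. Hence $Q\,\bar x(\Gamma^-(S))\ge d(S)$ for all $S\subseteq N$. Flow conservation and integrality give the capacity cuts. These imply the 2-path cuts because the windows are not binding. The connectivity cuts hold because $\bar x$ decomposes into elementary depot-to-depot paths. The time-flow constraints hold with all service times zero, and no two opposite arcs are used.

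*Proof of (b).* A feasible solution has $K$ full routes and no surplus delivery. The demand of each component formed by its customer arcs is thus a multiple of $Q$, and hence of $n$. Every demand is congruent to $1$ modulo $n$, so there is only one component. The solution therefore traverses at least $n-1$ customer arcs and makes $2K$ traversals of depot arcs.

Its cost can be at most $n-1+2K$ only if all these arcs cost $1$. Then its customer arcs are exactly those of $\bar T$. Each customer has only one depot arc of cost $1$, so flow conservation forces $x=\bar x$. This flow is infeasible. □

**Example 4.2.** For $m=1$, we have $Q=18$. Customers $u_1$ and $v_1$ have demand $13$, and the other four have demand $7$. The flow $\bar x$ makes eight visits and uses a set $F$ of five customer arcs. It satisfies every known inequality, but violates the tree constraint $z(N)-x(F)\ge4$.

**Remark 4.3.** Unless P = NP, the algorithm of Theorem 3.7(b) cannot be extended to all integer flows obtained by dropping (1d). A standard reduction shows this. Numerical 3-dimensional matching is strongly NP-complete (Garey and Johnson, 1979). It asks whether three lists of $p$ positive integers, with total $pB$, can be arranged in $p$ triples of sum $B$ with one number from each list.

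Create one customer per number, with three times that number as its demand, and two customers $u,v$ of demand $p$. Put $Q=3B+2$ and $K=p$, and use non-binding windows. Send one unit of flow from the depot to $u$ through each customer of the first list, from $u$ to $v$ through each customer of the second, and from $v$ to the depot through each customer of the third. Every route of this flow fully serves one customer of each list. Hence the flow is feasible exactly if the required triples exist.

## 5. Conclusions

Path-matching constraints give necessary conditions for the feasibility of an arc flow. Tree constraints strengthen them to conditions that are necessary and sufficient for all forest flows. Under the triangle inequality, this yields an exact two-index formulation of the SDVRPTW whose integer solutions can be checked and separated in polynomial time. A branch-and-cut algorithm based on it needs no auxiliary mixed-integer program. At fractional points, antichain constraints allow all path-matching constraints to be enforced by exact polynomial separation.

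Two questions remain open here. We have not determined the complexity of separating the entire class of tree constraints at fractional points. We have also not carried out computational experiments, so the effect of the new inequalities on running times remains to be measured.
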